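\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\LL}{\mathrm{LLPAUC}}
\newcommand{\OP}{\mathrm{OPAUC}}
\newcommand{\Gl}{\mathcal{G}_{lower}}
\newcommand{\Gh}{\mathcal{G}_{higher}}
\newcommand{\Hl}{\mathcal{H}_{lower}}
\newcommand{\Hh}{\mathcal{H}_{higher}}

\title{Two Squares: A Direct Proof of the Top-K Bounds\\ for Lower-Left Partial AUC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training metric for recommendation is useful when it controls the quality of the first $K$ recommended items. Shi et al.\ (WWW 2024) showed that Lower-Left Partial AUC (LLPAUC) does so: it bounds Recall@K and Precision@K from both sides. Their proof passes through two extremal problems over ranked lists. We prove the full theorem without either problem. A list with $h$ positive items in its Top-K exhibits $h^2$ correctly ordered pairs and $(K-h)^2$ incorrectly ordered pairs, and the bounds follow by taking square roots. We also revisit their comparison with One-way Partial AUC (OPAUC). A list of twelve items shows that OPAUC can give the better lower bound. Nevertheless, we prove that before rounding the LLPAUC interval is never longer than the OPAUC interval.
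\end{abstract}

\section{Introduction}

Recommender systems show each user a short list, and are evaluated by Top-K metrics such as Recall@K and Precision@K. These metrics are costly to optimize, so models are often trained on a pairwise substitute. Shi et al.~\cite{llpauc} proposed LLPAUC, which compares only the highest-scored positive items with the highest-scored negative items. Their main theorem \cite[Theorem~1]{llpauc} justifies this choice by placing both Top-K metrics between explicit functions of LLPAUC.

The existing proof \cite[Appendix~A]{llpauc} fixes the number of positive items in the Top-K and considers all lists with that number. It names one arrangement that maximizes LLPAUC and one that minimizes it, evaluates LLPAUC on each, and solves the resulting quadratic inequalities. That proof is brief, but the optimality of the two arrangements, on which it rests, is left to the reader.

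In this work, we remove the optimization and look only at the given list. Cutting it after position $K$ settles the order of every pair that crosses the cut. Among the pairs that LLPAUC examines, the crossing pairs form two squares, and each square gives one bound. There are no arrangements to find, evaluate or prove optimal.

Our contributions are the following:
\begin{itemize}
\item We prove the main theorem of~\cite{llpauc} at full strength from one $2\times2$ table, with no lemma, case distinction or cited result.
\item We give a counterexample to the lower-bound half of the comparison with OPAUC in \cite[Theorem~2]{llpauc}.
\item We give a short proof of a corrected comparison: before rounding, LLPAUC yields the shorter interval unless both intervals are $\{0\}$.
\end{itemize}

\section{Related Work}

We review the metrics involved, and then the earlier ideas on which our proof draws.

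\subsection{Partial AUC In Recommendation}

Two-sided bounds on Recall@K and Precision@K in terms of OPAUC were given in \cite[Theorem~3]{opauc}, and~\cite{llpauc} obtained their analogue for LLPAUC. The latter is the closest work to ours, and we are not aware of another proof of its theorem. At the parameters of that theorem, LLPAUC agrees, up to normalization and the treatment of ties, with the pAp@k metric of Budhiraja et al.~\cite{budhiraja}, which Hiranandani et al.~\cite{hiranandani} analyzed further. More recently, Zhang et al.~\cite{talos} measured how often LLPAUC and Top-K accuracy disagree about which of two lists is better.

\subsection{Area Bounds From One Point}

Bounding a monotone region by rectangles is an old idea. It is folklore that a ROC curve through a point of sensitivity $s$ and specificity $t$ has area between $st$ and $1-(1-s)(1-t)$; see Stein~\cite{stein} for a study of AUC bounds from a single point. In combinatorics, the same idea appears as the Durfee square of a partition~\cite{andrews}. Our proof is a counting form of this idea. It applies here because, among the first $K$ positive and first $K$ negative items, the Top-K cut has sensitivity and specificity both equal to Precision@K. The resulting inequalities are those of~\cite{llpauc}; our contribution to the main theorem is the direct route to them.

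\section{Preliminary}

This section fixes notation and rewrites the two partial AUC metrics as counts of pairs.

\subsection{Task Formulation}

As in \cite[Theorem~1]{llpauc}, we consider a single ranked list. There are $n^+$ positive items $\mathcal I^+$ and $n^-$ negative items $\mathcal I^-$. A model $f$ gives each item $i$ a score $f_i$, and the items are listed by decreasing score. Fix an integer $K$ with $1\le K\le\min(n^+,n^-)$. Let $T$ be the set of the first $K$ items and let $h=|T\cap\mathcal I^+|$, so that
\[
\text{Recall@K}=\frac{h}{n^+},\qquad \text{Precision@K}=\frac hK .
\]

Call a pair $(i,j)\in\mathcal I^+\times\mathcal I^-$ \emph{correct} if $f_i>f_j$, and \emph{incorrect} otherwise. When a positive and a negative item tie, the negative one is listed first. Thus $(i,j)$ is correct exactly when $i$ precedes $j$. The proof in~\cite{llpauc} makes the same identification when it reads LLPAUC from a string of signs. Section~\ref{sec:examples} discusses other tie rules.

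\subsection{LLPAUC And OPAUC}

Let $\eta_\alpha$ be a threshold reached by exactly a fraction $\alpha$ of the positive scores, and $\eta_\beta$ one reached by exactly a fraction $\beta$ of the negative scores. The definition in~\cite{llpauc} is
\[
\LL(\alpha,\beta)=\frac1{n^+n^-}\sum_{i\in\mathcal I^+}\sum_{j\in\mathcal I^-}
\mathbb I[f_i>f_j]\;\mathbb I[f_i\ge\eta_\alpha]\;\mathbb I[f_j\ge\eta_\beta],
\]
and $\OP(\beta)=\LL(1,\beta)$.

Throughout, $\alpha=K/n^+$ and $\beta=K/n^-$. The thresholds then select the set $P$ of the first $K$ positive items and the set $N$ of the first $K$ negative items. (If ties leave no exact threshold, take this as the definition of $P$ and $N$.) Hence
\begin{align*}
W&:=n^+n^-\,\LL(\alpha,\beta)=\text{the number of correct pairs in }P\times N,\\
V&:=n^+n^-\,\OP(\beta)=\text{the number of correct pairs in }\mathcal I^+\times N.
\end{align*}

\section{When LLPAUC Meets the Top-K Cut}

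\subsection{Theoretical Analysis}

We first state the main theorem, and then compare it with its OPAUC counterpart.

\begin{theorem}[Shi et al.~\cite{llpauc}]\label{thm:main}
Let $n^+,n^-\ge K$, and put
\[
\Gl=K-\sqrt{K^2-W},\qquad \Gh=\sqrt W,
\]
where $W=n^+n^-\,\LL(K/n^+,K/n^-)$. Every model $f$ satisfies $\Gl\le h\le\Gh$. In particular,
\begin{equation}\label{eq:main}
\frac{\lfloor\Gl\rfloor}{n^+}\le\textup{Recall@K}\le\frac{\lceil\Gh\rceil}{n^+},
\qquad
\frac{\lfloor\Gl\rfloor}{K}\le\textup{Precision@K}\le\frac{\lceil\Gh\rceil}{K}.
\end{equation}
\end{theorem}

For $n^+,n^->K$, the OPAUC bounds of \cite[Theorem~3]{opauc} are Eq.~\eqref{eq:main} with $\Gl$ and $\Gh$ replaced by
\[
\Hl=m-\sqrt{m^2-V},\qquad \Hh=\sqrt V,\qquad\text{where } m=\frac{n^++K}{2}.
\]
Theorem~2 of~\cite{llpauc} calls the LLPAUC bounds tighter, which its proof specifies as $\Gh\le\Hh$ and $\Gl\ge\Hl$. The second inequality can fail (Section~\ref{sec:examples}). The following comparison holds instead.

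\begin{theorem}\label{thm:compare}
Let $n^+,n^->K$. If $W=0$, then all four endpoints are zero. Otherwise,
\begin{equation}\label{eq:compare}
\Gh\le\Hh,\qquad \frac{\Gl}{\Gh}>\frac{\Hl}{\Hh},\qquad \Gh-\Gl<\Hh-\Hl .
\end{equation}
\end{theorem}

Appendices~\ref{app:main} and~\ref{app:compare} contain the two proofs, which are independent of each other. We draw two conclusions:
\begin{itemize}
\item Since $h$ is an integer, the rounding in Eq.~\eqref{eq:main} can be turned inward: $\lceil\Gl\rceil\le h\le\lfloor\Gh\rfloor$.
\item Before rounding, LLPAUC confines $h$ more narrowly than OPAUC on every list with $W>0$, whether we measure the difference or the ratio of the endpoints.
\end{itemize}

\subsection{Analysis of Examples}\label{sec:examples}

$\bullet$ \textbf{OPAUC Can Give the Better Lower Bound.}
Take $K=5$, $n^+=n^-=6$ and distinct scores in the order
\[
-\;+\;+\;+\;+\;\big|\;+\;+\;-\;-\;-\;-\;-,
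\]
where the bar marks the Top-K cut. Every positive item precedes exactly four members of $N$, so $W=20$ and $V=24$. The bounds on $h=4$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Metric & Lower & Upper & Length & Rounded as in Eq.~\eqref{eq:main}\\
\midrule
LLPAUC & $5-\sqrt5\approx2.76$ & $\sqrt{20}\approx4.47$ & $\approx1.71$ & $[2,5]$\\
OPAUC & $3$ & $\sqrt{24}\approx4.90$ & $\approx1.90$ & $[3,5]$\\
\bottomrule
\end{tabular}
\end{center}
OPAUC gives the larger lower bound both before and after this rounding, contrary to \cite[Theorem~2]{llpauc}. The argument in \cite[Appendix~B]{llpauc} uses $W\ge K(n^--S)$, where $S<K$ is the number of negative items ahead of the $K$-th positive item. Here $S=1$, and that inequality would read $20\ge25$. The last column also shows why Theorem~\ref{thm:compare} is stated before rounding.

\medskip\noindent
$\bullet$ \textbf{The Role of Ties.}
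Our proof of the lower bound works under any tie rule, since it needs only that no item outside $T$ scores strictly above an item in $T$. The upper bound is false if ties may be broken arbitrarily. For example, take $K=1$, positive scores $1,0$ and negative scores $1,0$. Then $W=0$, while listing the top positive item first gives $h=1$.

\section{Conclusion and Future Work}

The Top-K bounds for LLPAUC follow from counting the pairs that cross the Top-K cut. The resulting interval need not lie inside the OPAUC interval, but before rounding it is never longer. These statements concern the exact metric on one list. How much of the guarantee survives the smooth training loss of~\cite{llpauc}, whose parameters are shared among users, is left for future work.

\appendix

\section{Proof of Theorem 1}\label{app:main}

\textbf{Reminder of Theorem~\ref{thm:main}.} If $W$ of the $K^2$ pairs in $P\times N$ are correct, then $K-\sqrt{K^2-W}\le h\le\sqrt W$, and Eq.~\eqref{eq:main} holds.

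\begin{proof}
An item of $T$ is among the first $K$ of its own class, so $T\subseteq P\cup N$. Since $|T|=|P|=|N|=K$, the items are distributed as follows:
\[
\begin{array}{c|cc}
 & \text{in }T & \text{outside }T\\ \hline
P & h & K-h\\
N & K-h & h
\end{array}
\]
Every item in $T$ precedes every item outside $T$. So all pairs in $(P\cap T)\times(N\setminus T)$ are correct, and all pairs in $(P\setminus T)\times(N\cap T)$ are incorrect. Counting them gives
\[
h^2\le W,\qquad (K-h)^2\le K^2-W .
\]
Square roots give the two bounds on $h$. Rounding outward and dividing by $n^+$ or $K$ gives Eq.~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem 2}\label{app:compare}

\textbf{Reminder of Theorem~\ref{thm:compare}.} For $n^+,n^->K$, all four endpoints vanish if $W=0$, and the three inequalities in Eq.~\eqref{eq:compare} hold if $W>0$.

\begin{proof}
For each positive item, count the members of $N$ that it precedes. These counts do not increase down the list, so their average $V/n^+$ over $\mathcal I^+$ is at most their average $W/K$ over $P$. Also $W\le V$, because $P\subseteq\mathcal I^+$. This proves $\Gh\le\Hh$. It also settles the case $W=0$, since then $V=0$.

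Now let $W>0$. Since $m^2-n^+K=(n^+-K)^2/4>0$, we have
\[
0<\frac V{m^2}<\frac{V}{n^+K}\le\frac W{K^2}\le1 .
\]
The function
\[
\rho(z)=\frac{1-\sqrt{1-z}}{\sqrt z}=\frac{\sqrt z}{1+\sqrt{1-z}}
\]
is strictly increasing on $(0,1]$, and $\rho(1)=1$. Therefore
\[
\frac{\Hl}{\Hh}=\rho\Big(\frac V{m^2}\Big)<\rho\Big(\frac W{K^2}\Big)=\frac{\Gl}{\Gh}\le1 .
\]
Together with $0<\Gh\le\Hh$, this yields
\[
\Gh-\Gl=\Gh\Big(1-\frac{\Gl}{\Gh}\Big)<\Hh\Big(1-\frac{\Hl}{\Hh}\Big)=\Hh-\Hl .\qedhere
\]
\end{proof}

\end{document}
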